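\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}^{\star}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\mean}[1]{\langle #1 \rangle}
\newcommand{\smeas}{\sigma_{m}}
\newcommand{\smove}{\sigma_{d}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\db}{\overline{\delta}}
\newcommand{\Eb}{\overline{\calE}}
\newcommand{\pa}[1]{\big( #1 \big)}

\begin{document}

\title{A Short Proof of Optimality for Distributed Alignment\\ with Gaussian Samples of Group Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

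\maketitle

\begin{abstract}
This paper revisits the alignment problem of Korman and Vacus, in which $n$ agents on the real line try to stay together using noisy measurements of their offset from the group average. Initial positions, measurement noises and drifts are independent centered Gaussians, with variances common to all agents. Korman and Vacus showed that if every agent moves by a suitable fraction of its own measurement, then the expected distance of each agent from the average, in each round, is as small as under any centralized algorithm. Their proof solves an $n$-dimensional Kalman filter. We give a short, self-contained proof that uses no filter and no matrices. A scalar computation shows that an agent's new offset is uncorrelated with its own measurement. Because the agents are interchangeable and their offsets sum to zero, it is then uncorrelated with all the other measurements as well, which leaves nothing for a centralized algorithm to exploit. The same proof shows that, in this model, the algorithm minimizes the expected diameter of the group in every round, answering a question of Korman and Vacus.
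\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Birds that keep a common heading, ants that carry a load together, and clocks that stay synchronized all have to maintain approximate agreement despite imprecise sensing and constant perturbation. Korman and Vacus~\cite{KV} proposed a model for such tasks, in which every agent repeatedly senses, with noise, how far it is from the average of the group. Their main theorem says that in this model communication is useless for cohesion: a rule in which each agent reacts only to its own latest measurement does as well as a controller that sees and remembers every measurement.

This is unexpected, since the measurements of the other agents do carry information about where a given agent stands. The proof in~\cite{KV} computes the best centralized estimate with a Kalman filter, and then checks that the distributed rule cancels this estimate. Here we analyze only the distributed rule, one agent at a time, and obtain the comparison with centralized algorithms from symmetry.

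\subsection{The alignment problem}\label{sec:model}

We recall the model of~\cite{KV}. Let $I=\{1,\ldots,n\}$ be a set of $n\geq 2$ agents, and put $\kappa=\tfrac{n}{n-1}$. For $v\in\bbR^n$, let $\mean{v}$ be the average of its coordinates, and define $\overline{v}\in\bbR^n$ by
\begin{equation}\label{eq:bar}
    \overline{v}_i=\tfrac{1}{n-1}\sum_{j\neq i}v_j-v_i=\kappa\pa{\mean{v}-v_i}.
\end{equation}
The vector $\theta^{(t)}\in\bbR^n$ lists the positions at round $t=0,1,2,\ldots$, and $\tb_i^{(t)}$ is called the {\em stretch} of Agent~$i$. In round~$t$ the agents obtain measurements $Y^{(t)}$, make moves $d\theta^{(t)}$, and drift:
\begin{equation}\label{eq:model}
    Y^{(t)}=\tb^{(t)}+N_m^{(t)},\qquad
    \theta^{(t+1)}=\theta^{(t)}+d\theta^{(t)}+N_d^{(t)}.
\end{equation}
We call the variables $\theta_i^{(0)}\sim\calN(0,\sigma_0^2)$, $N_{m,i}^{(t)}\sim\calN(0,\smeas^2)$ and $N_{d,i}^{(t)}\sim\calN(0,\smove^2)$ the {\em inputs}. They are mutually independent, and $\smeas,\smove>0$.

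\begin{definition}[Centralized algorithms]
A {\em centralized algorithm} $A$ is a sequence of measurable maps $A_t$ that prescribe the moves $d\theta^{(t)}=A_t(R,Y^{(0)},\ldots,Y^{(t)})$, where $R$ is a random seed independent of the inputs.
\end{definition}
Earlier moves and memory states are functions of the same arguments, so they need not be listed. Distributed algorithms, in which each agent uses only its own measurements, are a special case.

\begin{definition}[Cost and optimality]
The {\em cost} of Agent~$i$ at round~$t$ is $\bbE|\tb_i^{(t)}|\in[0,\infty]$. An algorithm is {\em optimal in the centralized setting} if it minimizes this cost over all centralized algorithms, simultaneously for all $i$ and~$t$.
\end{definition}

\begin{definition}[Algorithm $\W$~\cite{KV}]\label{def:W}
Let $\alpha_0=\kappa\sigma_0^2$, and for $t\geq0$ let
\[
    \rho_t=\frac{\alpha_t}{\kappa\alpha_t+\smeas^2},\qquad
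    \alpha_{t+1}=\rho_t\smeas^2+\kappa\smove^2.
\]
Under the weighted-average algorithm $\W$, Agent~$i$ moves by $d\theta_i^{(t)}=\rho_tY_i^{(t)}$.
\end{definition}

\subsection{Our results}

All statements refer to the Gaussian model of Section~\ref{sec:model}. Our main contribution is a simpler proof of the following theorem, which is Theorem~4 of~\cite{KV}.

\begin{theorem}[Korman and Vacus]\label{thm:main}
No centralized algorithm has a smaller cost than $\W$, for any agent at any round. That is, $\W$ is optimal in the centralized setting.
\end{theorem}

\noindent{\bf Intuition: from two agents to many.}
The weight $\rho_t$ is exactly the one that makes an agent's next stretch uncorrelated with the measurement it has just used. Suppose that $n=2$. Then $\tb_1=-\tb_2$, so once the stretch of Agent~2 is uncorrelated with $Y_2$, the stretch of Agent~1 is too, although Agent~1 never saw~$Y_2$. For general~$n$, the stretches of the agents other than~$j$ add up to $-\tb_j$. Their covariances with $Y_j$ therefore add up to zero, and since they are equal by symmetry, they all vanish. For jointly Gaussian variables this means independence. A competing algorithm can thus only add an independent term to a symmetrically distributed stretch, and this never reduces the cost.

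The full proof occupies Sections~\ref{sec:warmup} to~\ref{sec:opt}. The only property of Gaussians it needs is that linear images of a centered Gaussian vector are symmetric about~$0$, and are independent when they are uncorrelated.

\medskip
\noindent{\bf The diameter of the group.}
Whether $\W$ also minimizes the expected diameter at steady state was left open in~\cite[Section~4]{KV}. Our proof shows that it does so in every round, and hence also in the limit.

\begin{theorem}\label{thm:convex}
Let $\Phi:\bbR^n\to[0,\infty)$ be convex, with $\Phi(-v)=\Phi(v)$ for all~$v$. For every~$t$, Algorithm $\W$ minimizes $\bbE\,\Phi(\tb^{(t)})$ over all centralized algorithms. In particular, it minimizes $\bbE\max_{i,j}|\theta_i^{(t)}-\theta_j^{(t)}|$.
\end{theorem}

\noindent{\bf Other optimal algorithms.}
The equality case of our proof recovers the characterization stated for deterministic algorithms in~\cite[Appendix~D.1]{KV}.

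\begin{theorem}\label{thm:shifts}
A centralized algorithm is optimal if and only if, in its execution, for every~$t$, the quantity $d\theta_i^{(t)}-\rho_tY_i^{(t)}$ is almost surely the same for all $i\in I$.
\end{theorem}
This includes the optimality of Meet-at-the-center~\cite[Theorem~3]{KV}, whose moves are $\rho_t\pa{Y_i^{(t)}-\mean{Y^{(t)}}}$. Theorems~\ref{thm:convex} and~\ref{thm:shifts} are proved in Section~\ref{sec:more}.

\subsection{Related works}

The only earlier proof of Theorem~\ref{thm:main} that we know of is the original one~\cite{KV}. It quotes the Kalman filter equations and the mean-square optimality of the filter. It then solves the $n\times n$ recursion for the gain and the error covariance, using product and inversion formulas for a family of matrices (Lemma~5 and Appendix~C there). Finally, it shows that $\W$ keeps the filter's prediction at zero, and that this implies optimality (Proposition~1 and Appendix~A there). That last step is written out for second moments and for a change in the last move. We replace the filter and the matrix recursion by the symmetry argument of Lemma~\ref{lem:indep}, and treat the absolute value and arbitrary competitors directly. The zero-sum identity and the scalar recursions of Section~\ref{sec:warmup} appear in~\cite[Lemmas~2--4]{KV}, where they serve to compare constant weights with one another. We rederive them, and our point is that almost no further computation is needed for the centralized theorem.

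The general principles that we use are classical. Certifying optimality by the absence of correlation with past observations is the orthogonality principle, which underlies both the Kalman filter~\cite{Kalman} and minimum-variance control~\cite{Astrom}. In that language, Lemma~\ref{lem:indep} is the counterpart of the property called Kalman-perfect in~\cite{KV}. Running two controllers on the same noise, as in Lemma~\ref{lem:coupling}, is a standard step in proofs of the separation principle, where the reference is usually the uncontrolled system; see~\cite[Section~5.2]{Bertsekas} and~\cite[Section~II]{GL}. That shifting a symmetric variable cannot lower an even convex loss is an elementary relative of results of Anderson~\cite{Anderson} and Sherman~\cite{Sherman}. We prove what we need of these principles below.

Symmetry between agents is also central to the theory of mean-field teams~\cite{AM,AA}. In particular, Arabneydi and Aghdam~\cite{AA} split the state into an average and deviations that sum to zero, and derive a Kalman filter for each part. Their cost is quadratic, each of their agents sees the average of all measurements, and their derivation still inverts the covariance matrix of $n-1$ innovations.

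\section{Warm-up proofs}\label{sec:warmup}

This section follows a single agent. From now on, $\theta^{(t)}$ and $Y^{(t)}$ denote the positions and measurements in the execution of~$\W$.

By Eq.~\eqref{eq:bar}, the map $v\mapsto\overline{v}$ is linear and $\sum_i\overline{v}_i=0$, whence $\overline{\overline{v}}=-\kappa\overline{v}$. Under $\W$ we have $\theta^{(t+1)}=\theta^{(t)}+\rho_t\tb^{(t)}+\calE^{(t)}$, where $\calE^{(t)}=\rho_tN_m^{(t)}+N_d^{(t)}$. Applying the map gives
\begin{equation}\label{eq:rec}
    \tb_i^{(t+1)}=(1-\kappa\rho_t)\,\tb_i^{(t)}+\Eb_i^{(t)}.
\end{equation}
The noises of round~$t$ are independent of $\tb^{(t)}$ and of $Y^{(0)},\ldots,Y^{(t-1)}$, which depend only on earlier inputs.

\begin{lemma}\label{lem:own}
For all $i\in I$ and $t\geq 0$, we have $\Var\pa{\tb_i^{(t)}}=\alpha_t$ and $\Cov\pa{\tb_i^{(t+1)},Y_i^{(t)}}=0$.
\end{lemma}
\begin{proof}
The definition of $\rho_t$ can be written as $(1-\kappa\rho_t)\alpha_t=\rho_t\smeas^2$. If $v$ has independent coordinates of variance~$\sigma^2$, then $\Var(\overline{v}_i)=\tfrac{\sigma^2}{n-1}+\sigma^2=\kappa\sigma^2$. Hence $\Var\pa{\tb_i^{(0)}}=\alpha_0$, and by Eq.~\eqref{eq:rec} and induction,
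\[
    \Var\pa{\tb_i^{(t+1)}}
    =(1-\kappa\rho_t)^2\alpha_t+\kappa(\rho_t^2\smeas^2+\smove^2)
    =(1-\kappa\rho_t)\rho_t\smeas^2+\kappa\rho_t^2\smeas^2+\kappa\smove^2
    =\alpha_{t+1}.
\]
Next, $Y_i^{(t)}=\tb_i^{(t)}+N_{m,i}^{(t)}$, and $N_{m,i}^{(t)}$ has coefficient $-\rho_t$ in $\Eb_i^{(t)}$. So Eq.~\eqref{eq:rec} gives
\[
    \Cov\pa{\tb_i^{(t+1)},Y_i^{(t)}}=(1-\kappa\rho_t)\alpha_t-\rho_t\smeas^2=0.\qedhere
\]
\end{proof}

\section{Solving the alignment problem}

Fix a centralized algorithm $A$ with seed~$R$. Let $\calH_t=(R,Y^{(0)},\ldots,Y^{(t-1)})$ consist of this seed and the measurements made under $\W$ before round~$t$.

\subsection{From one measurement to all measurements}

The following lemma is the key step.

\begin{lemma}\label{lem:indep}
For every $t\geq0$, the vector $\tb^{(t)}$ is a centered Gaussian independent of $\calH_t$.
\end{lemma}
\begin{proof}
Fix an agent~$j$ and a round~$s$. All agents follow the same rule, and relabeling the agents does not change the law of the inputs. Hence $\Cov\pa{\tb_i^{(s+1)},Y_j^{(s)}}$ has the same value $c$ for all $i\neq j$. For $i=j$ it is $0$, by Lemma~\ref{lem:own}. Since the stretches sum to zero,
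\[
    0=\Cov\Big(\sum_{i\in I}\tb_i^{(s+1)},\,Y_j^{(s)}\Big)=(n-1)\,c.
\]
Thus $Y_j^{(s)}$ is uncorrelated with every stretch at round $s+1$. This remains true at all later rounds, because Eq.~\eqref{eq:rec} only rescales a stretch and adds noise independent of~$Y_j^{(s)}$.

The vectors $\tb^{(t)}$ and $(Y^{(0)},\ldots,Y^{(t-1)})$ are therefore uncorrelated. Being linear in the inputs, they are centered and jointly Gaussian, so they are independent. Finally, $R$ is independent of the pair.
\end{proof}

\subsection{Comparing two executions}

Run $A$ on the same inputs as $\W$. Denote its positions by $\theta^{(t)}+\delta^{(t)}$, so that its stretches are $\tb^{(t)}+\db^{(t)}$ and its measurements are $Y^{(t)}+\db^{(t)}$.

\begin{lemma}\label{lem:coupling}
For every $t\geq0$, the vector $\delta^{(t)}$ is a measurable function of $\calH_t$.
\end{lemma}
\begin{proof}
We have $\delta^{(0)}=0$. The two executions undergo the same drift, so
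\begin{equation}\label{eq:delta}
    \delta^{(t+1)}=\delta^{(t)}+A_t\pa{R,\,Y^{(0)}+\db^{(0)},\ldots,Y^{(t)}+\db^{(t)}}-\rho_tY^{(t)}.
\end{equation}
By induction, the right-hand side is a measurable function of $\calH_{t+1}$.
\end{proof}

\subsection{Optimality of \texorpdfstring{$\W$}{W*}}\label{sec:opt}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and $t$, and let $x=\tb^{(t)}$ and $z=\db^{(t)}$. By Lemmas~\ref{lem:indep} and~\ref{lem:coupling}, $x$ is symmetric about~$0$ and independent of~$z$, so $(x,z)$ and $(-x,z)$ have the same law. The cost of Agent~$i$ under $A$ is therefore
\begin{equation}\label{eq:max}
    \bbE|x_i+z_i|
    =\bbE\,\frac{|x_i+z_i|+|x_i-z_i|}{2}
    =\bbE\max\pa{|x_i|,|z_i|}
    \geq\bbE|x_i|,
\end{equation}
and $\bbE|x_i|=\sqrt{2\alpha_t/\pi}$ is its cost under~$\W$. All integrands are nonnegative, so no integrability assumption on $A$ is needed.
\end{proof}

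\subsection{Other costs and other optimal algorithms}\label{sec:more}

We keep the notation $x$ and $z$ from the previous proof.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Since $(x,z)$ and $(-x,z)$ have the same law and $\Phi$ is even, $\bbE\,\Phi(x+z)=\bbE\,\Phi(x-z)$. By convexity,
\[
    \bbE\,\Phi(x+z)=\bbE\,\frac{\Phi(x+z)+\Phi(x-z)}{2}\geq\bbE\,\Phi(x).
\]
For the diameter, take $\Phi(v)=\kappa^{-1}\max_{i,j}|v_i-v_j|$. By Eq.~\eqref{eq:bar}, $\Phi(\overline{v})=\max_{i,j}|v_i-v_j|$ for every~$v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shifts}]
Equality holds in Eq.~\eqref{eq:max} exactly when $|z_i|\leq|x_i|$ almost surely. For $t\geq1$, the variable $x_i$ is a Gaussian of variance $\alpha_t>0$ independent of~$z_i$, so this happens only if $z_i=0$ almost surely. As $\delta^{(0)}=0$, it follows that $A$ is optimal if and only if $\db^{(t)}=0$ almost surely for all~$t$.

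Let $u^{(t)}$ be the vector of moves of $A$ at round~$t$, minus $\rho_t$ times its vector of measurements. If $\db^{(t)}=0$, these measurements equal $Y^{(t)}$, and Eq.~\eqref{eq:delta} gives $\db^{(t+1)}=\overline{u}^{(t)}$. By induction, all the $\db^{(t)}$ vanish if and only if all the $\overline{u}^{(t)}$ do. By Eq.~\eqref{eq:bar}, $\overline{u}^{(t)}=0$ means that the coordinates of $u^{(t)}$ are equal.
\end{proof}

\section{Discussion and Future Work}

The proof separates the roles of the assumptions. The choice of weights decorrelates each agent from its own measurement. Interchangeability and the zero sum of the stretches extend this to the measurements of the others. Gaussianity turns the lack of correlation into independence, which rules out nonlinear and randomized competitors along with linear ones. We have not revisited the results of~\cite{KV} on the drift of the center of mass.

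The symmetry step is no longer available if the agents have different noise levels, or if each agent measures only its neighbors in a sparse graph. It would be interesting to bound the advantage of centralized algorithms in those settings by the correlations that a weighted-average algorithm leaves behind.

\end{document}
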